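# POTENTIAL-BASED ALGORITHMS FOR HEAVY-TAILED ADVERSARIAL BANDITS: CAUCHY TAILS AND THE PRICE OF NEGATIVE LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what negative losses cost the standard algorithms for adversarial bandits when only a moment of order $\alpha\in(1,2]$ is bounded, by $\sigma^\alpha$. With $K$ actions and $T$ rounds, the minimax regret has order $\sigma K^{1-1/\alpha}T^{1/\alpha}$. We consider *potential-based* algorithms: Follow-the-Perturbed-Leader (FTPL) or Follow-the-Regularized-Leader (FTRL) with a symmetric perturbation or regularizer, a slowly varying learning rate, unbiased estimates of small losses, and an arbitrary treatment of outliers. This class attains the minimax rate for non-negative losses. For signed losses, we prove that its best regret is larger by a factor $\Theta((\ln T)^{1-1/\alpha})$, provided $T\ge K^2$ and $T/K$ is large. Against adaptive adversaries, the same lower bound holds for every algorithm that uses a fixed threshold and favors the leader of its unbiased estimates. An FTPL algorithm whose perturbation has a Cauchy-type tail matches both bounds. For fixed $K$, rescaling an i.i.d. perturbation of any other tail index is polynomially suboptimal. We also show that a previously proposed Laplace FTPL algorithm has linear regret, and we give valid guarantees under Huber contamination and local differential privacy.

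## 1 INTRODUCTION

Most algorithms for adversarial Multi-armed Bandits (MAB) add up importance-weighted loss estimates and play a smoothed version of the leader (Auer et al., 2002). FTPL smooths by adding noise, and FTRL by adding a regularizer. When losses are heavy-tailed, large observations are usually skipped or clipped.

This design is minimax-optimal for non-negative heavy-tailed losses. More generally, it is optimal under the *truncated non-negativity* assumption of Huang et al. (2022), which constrains the negative tail of the best action. The paper *Follow-the-Perturbed-Leader for Adversarial Bandits: Heavy Tails, Robustness, and Privacy*, cited below as [S], asks whether that assumption can be removed by choosing the smoothing well. It proposes Laplace perturbations with a fixed skipping threshold, and claims the minimax rate up to $\sqrt{\ln K}$.

Later work removed the assumption in other ways. Log-barrier methods lose powers of $\ln T$ (Cheng et al., 2024). Zhao et al. (2025) reach the minimax rate by adding a bonus to the estimates. The question behind [S] remained open: can *some* perturbation or regularizer, with *some* rule for outliers, be optimal on its own?

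**Our contributions.** The answer is no, and we determine the size of the gap.

**(i)** Every potential-based algorithm (Definition 1) has regret $\Omega\big(\sigma (K\ln (T/K))^{1-1/\alpha}T^{1/\alpha}\big)$ against an oblivious adversary, once $T/K$ is large. The algorithm may do anything after it sees its first outlier. Against adaptive adversaries, the same bound holds for a second class (Definition 2), which fixes the threshold but allows almost any sampling rule.

**(ii)** An FTPL algorithm in both classes has regret $O(\sigma (K\ln T)^{1-1/\alpha}T^{1/\alpha})$, which matches (i) when $T\ge K^2$. It extends to Huber contamination and Local Differential Privacy (LDP).

**(iii)** For fixed $K$, potential-based FTPL with a rescaled i.i.d. perturbation of tail index $a$ has regret exponent at least
$$\gamma(a):=1-\Big(\frac{\alpha}{\alpha-1}+|a-1|\Big)^{-1}.$$
Pareto perturbations attain this exponent for every $a>1$. It equals $1/\alpha$ only at the Cauchy index $a=1$.

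**(iv)** The algorithm of [S] has linear regret, so Theorem 1 of [S] is false. The algorithm of Huang et al. (2022) has regret $\Omega(\sigma T/\ln(T/K))$, for large $T/K$, when its assumption is dropped.

Our lower bounds concern classes of algorithms. They do not change the minimax rate of the problem.

## 2 RELATED WORK

**Follow-the-Perturbed-Leader.** Abernethy et al. (2015) treat bandit FTPL and FTRL as gradients of convex potentials, and we adopt this view. Li & Tewari (2017), Honda et al. (2023) and Lee et al. (2024; 2025) study which perturbations work for losses in $[0,1]$. There, Fréchet-type tails of index two are minimax-optimal. Geometric Resampling is due to Neu & Bartók (2016).

**Adversarial Bandits with Heavy-tailed Losses.** Bubeck et al. (2013) proved the minimax lower bound using rare large losses, which our instances also use. The HTINF algorithm of Huang et al. (2022) matches it under truncated non-negativity. Appendix F of [S] derives a log-barrier bound with an extra $(\ln T)^2$ from Wei & Luo (2018). Zhao et al. (2025) remove both the assumption and the logarithms. To our knowledge, no earlier lower bound separates the bonus-free design from the minimax rate.

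**Stability and Negative Regret.** Bubeck et al. (2018) stabilize a regularizer by adding a small log-barrier. Our perturbation is an FTPL analogue of that idea. Our first lower bound uses the known fact that FTRL cannot do much better than its own leader (Gofer & Mansour, 2016; Guzmán et al., 2021). Instances in which a neglected action later becomes the best appear in Auer & Chiang (2016), among others.

## 3 PROBLEM SETUP

There are $K\ge2$ actions and $T\ge K$ rounds. In round $t$, the learner draws $a_t$ from a distribution $w_t$ and observes only $\ell_{t,a_t}\sim P_{t,a_t}$. We write $\mu_{t,i}$ for the mean of $P_{t,i}$.

**Assumption 1.** For known $\alpha\in(1,2]$ and $\sigma>0$, every $P_{t,i}$ satisfies $\mathbb E|\ell|^\alpha\le\sigma^\alpha$.

An *oblivious* adversary fixes all distributions in advance, as in [S]. An *adaptive* adversary chooses those of round $t$ knowing the past and $w_t$. The regret is
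$$R_T:=\max_{j\in[K]}\ \mathbb E\sum_{t=1}^T(\mu_{t,a_t}-\mu_{t,j}).$$
A *gain* is a negated loss, $e_i$ is the $i$-th unit vector, and $\lambda:=\ln(T/K)$.

A *multiplier* is a variable $M_t\ge0$ that, given the past and $a_t=i$, is independent of the loss and satisfies
$$\mathbb E M_t=1/w_{t,i},\qquad \mathbb E M_t^2\le 2/w_{t,i}^2 .$$
Exact importance weights and uncapped Geometric Resampling are examples.

**Definition 1** (Potential-based Algorithm). Call round $t$ *exceptional* if its observed loss is non-zero and at least one of the following holds: $|\ell_{t,a_t}|>\sigma$, $\ w_{t,a_t}<\lambda/T$, or $t\le T/2$. An algorithm is *potential-based* if, in every round $t>T/2$ that is not preceded by an exceptional round,
$$w_t=\nabla\Phi(G_{t-1}/b_t),\qquad G_t=-\sum_{s\le t}M_s\,\ell_{s,a_s}e_{a_s}.$$
Here $\Phi:\mathbb R^K\to\mathbb R$ is convex, differentiable and permutation-invariant, with gradient in the simplex. It may depend on $K,T,\alpha,\sigma$. The sequence $b_t\in[1,2]$ is non-decreasing and determined by the past.

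This definition covers:

- FTRL with any symmetric strictly convex regularizer;
- FTPL with any exchangeable perturbation that has a density;
- uniform exploration at a fixed rate;
- learning rates proportional to $t^{-c}$ with $c\in[0,1]$;
- any skipping or clipping rule, however adaptive, that acts only in exceptional rounds.

It excludes bonuses and shifted estimates, which move $G_t$ when a zero loss is observed.

**Definition 2** (Leader-respecting Algorithm). Fix $r\in(0,\infty]$ and a map $\varphi:\mathbb R\to[-r,r]$ that is the identity on $[-r,r]$. The algorithm sees only $\varphi(\ell_{t,a_t})$ and keeps $G_t=-\sum_{s\le t}M_s\varphi(\ell_{s,a_s})e_{a_s}$. It is *leader-respecting* if $w_{t,i}\le1/2$ whenever $G_{t-1,i}<\max_jG_{t-1,j}$. Subject to this, $w_t$ is an arbitrary function of the past.

## 4 MAIN RESULTS

For a potential $\Phi$, define
$$f(y):=1-\partial_1\Phi(ye_1),\qquad y\ge0 .$$
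This is the probability of leaving an action that leads all others by $y$. A regret guarantee bounds the integral of $f$ from above and its tail from below.

**Theorem 1** (Tail Law). *There is an absolute constant $C$ with the following property. Let $T\ge10K$ and $R\ge\sigma K$. If a potential-based algorithm has regret at most $R$ against every oblivious adversary, then $\int_0^{\sigma T/2}f\le4R$ and*
$$f(y)\ \ge\ \frac{\sigma K}{C\,y}\Big(\frac{\sigma T}{CR}\Big)^{\frac1{\alpha-1}}\qquad\text{for all } y\in\Big[CR,\ \frac{\sigma T}{C\lambda}\Big].$$

**Theorem 2** (Lower Bounds). *For each $\alpha$ there is $c_\alpha>0$ such that, whenever $T/K\ge1/c_\alpha$, the worst-case regret is at least*
$$c_\alpha\,\sigma\,\big(K\ln(T/K)\big)^{1-1/\alpha}\,T^{1/\alpha}$$
*for (a) every potential-based algorithm against oblivious adversaries, and (b) every leader-respecting algorithm against adaptive adversaries.*

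**Theorem 3** (Upper Bound). *Algorithm 1, with $r=\sigma(T/(K\ln T))^{1/\alpha}$ and $\eta=2^{-16}/(Kr)$, has $R_T=O(\sigma(K\ln T)^{1-1/\alpha}T^{1/\alpha})$ against every adaptive adversary.*

*Remark* 1. When $T\ge K^2$ we have $r\ge\sigma$, and Algorithm 1 belongs to both classes. If $T/K$ is also large, Theorems 2 and 3 determine the best regret in each class up to a factor depending only on $\alpha$.

**Theorem 4** (Tail Index). *Fix $K$, $\alpha$, $a>0$, and a random variable $Z$ with a density such that $\mathbb P(Z>x)=\Theta(x^{-a})$ and $\mathbb P(Z<-x)=O(x^{-a})$ as $x\to\infty$. Consider any potential-based algorithm whose $\Phi$ is the FTPL potential of i.i.d. perturbations $sZ_i$ added to $G$, where the scale $s>0$ may depend on $T$ and $\sigma$. Its worst-case regret against oblivious adversaries is at least $\sigma T^{\gamma(a)-o(1)}$. For $a>1$, such an algorithm with Pareto perturbations achieves $O(\sigma T^{\gamma(a)})$.*

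*Remark* 2. Remark 2 of [S] suggests Fréchet-type perturbations as a route to the exact minimax rate. With finite variance, the usual index $a=2$ gives exponent at least $2/3$.

**Comparison with SOTA.** HTINF is FTRL with regularizer $-\alpha\sum_iw_i^{1/\alpha}$ and learning rate $1/(\sigma t^{1/\alpha})$. It uses importance weights and skips losses whose magnitude exceeds a constant times $\sigma(t\,w_{t,a_t})^{1/\alpha}$. It is therefore potential-based for large $T/K$. Since it is minimax-optimal for non-negative losses, the logarithm in Theorem 2(a) is caused by negative losses. Theorem 1 also shows that HTINF needs its assumption.

**Corollary 1.** *Under Assumption 1 alone, and for $T/K$ large enough in terms of $\alpha$, HTINF has worst-case regret $\Omega(\sigma T/\ln(T/K))$.*

The algorithm of Zhao et al. (2025) lies outside both classes because of its bonus. Theorem 2 shows that leaving these classes is necessary for the minimax rate.

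## 5 CHALLENGES FROM NEGATIVITY AND USEFUL INSIGHTS

The analysis in [S] starts from the correct inequality $w_{t,i}-w_{t+1,i}\le w_{t,i}(1-e^{-\eta\|\widehat\ell_t\|_1})$. The proof of its Lemma 5 then multiplies both sides by $\widehat\ell_{t,i}$, which is invalid when $\widehat\ell_{t,i}<0$. The resulting claim fails for the same familiar reason that reward-based EXP3 needs exploration.

**Proposition 1.** *For fixed $K$ and $\alpha$, Algorithm 1 of [S] has regret at least $(1/3-o(1))\sigma T$ on a deterministic sequence with losses in $\{-\sigma,0\}$.*

*Proof.* Take $\sigma=1$ and $n=\lfloor T/3\rfloor$. Action 1 has loss $-1$ in the first $n$ rounds, action 2 has loss $-1$ afterwards, and all other losses are zero. No loss is skipped.

In each of the first $n$ rounds, action 1 is played with conditional probability at least $1/K$. Each such play increases its estimated lead by at least one. The lead thus reaches $n/(2K)$ with probability $1-o(1)$.

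On this event, until action 2 is played again, its probability is at most $e^{-\eta n/(4K)}$. This is $o(1/T)$, since $\eta=\Theta(T^{-1/\alpha})$. The learner therefore gains at most $n+o(T)$ in expectation, whereas action 2 gains $T-n$. $\square$

Heavy tails demand much more exploration than this example does. The following informal argument explains Theorem 1, with $\sigma=1$.

Suppose an action trails by $y$ and is played with probability $w$. Give it loss $-X$ with probability $X^{-\alpha}$. It gains $H=TX^{1-\alpha}$ in total, and the learner notices with probability at most $Hw/X$. Now let the action catch up openly.

A potential-based learner that noticed nothing switches only when its estimates cross, so it ends $H$ behind. A learner that did notice can save about $y$. Hence the regret is of order $H$ unless $wy\gtrsim X$. Each trailing action must therefore be played with probability $\gtrsim X/y$, and integrating over $y$ costs $KX\ln T$.

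## 6 ALGORITHM DESIGN

We keep the fixed threshold of [S] and change the tail of the perturbation. For $\theta\le1/K$, let $x_\theta=\ln(1/\theta)$, and let $Z\ge0$ have survival function
$$S(x)=\begin{cases}1,&x\le0,\\ e^{-x},&0\le x\le x_\theta,\\ \theta/(1+x-x_\theta),&x\ge x_\theta .\end{cases}$$
The mean of $Z$ is infinite. We also average $m$ runs of Geometric Resampling, so that the multiplier is rarely much larger than $1/w_{t,a_t}$.

---

**Algorithm 1** FTPL with a Cauchy-type Tail

---

1. **Input:** threshold $r$ and learning rate $\eta$, with $\eta rK\le2^{-16}$.
2. **Initialization:** $\theta=2^{16}\eta r$, $\ m=\lceil\ln(KT)\rceil$, $\ G_0=0$.
3. **For** $t=1,\dots,T$:
   - Draw $Z_1,\dots,Z_K$ i.i.d. with survival function $S$.
   - Play $a_t=\operatorname{argmax}_i(\eta G_{t-1,i}+Z_i)$ and observe $\ell_{t,a_t}$.
   - Recompute the argmax with fresh perturbations until it has equaled $a_t$ on $m$ occasions. Let $M_t$ be the number of draws divided by $m$.
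   - Set $G_t=G_{t-1}-M_t\,\ell_{t,a_t}\,\mathbb I\{|\ell_{t,a_t}|\le r\}\,e_{a_t}$.

---

The expected number of resampling draws per round is $mK$.

*Remark* 3. A standard calculation gives the rate of Theorem 3 for log-barrier FTRL as well. What is new is that an i.i.d. perturbation attains this rate, and that no potential improves on it.

## 7 ANALYSIS

We prove Theorems 3, 1 and 2(a) here. Theorem 2(b) is proved in Appendix A. Theorem 4 and Corollary 1 are proved in Appendix B.

### 7.1 STABILITY IN THE NEGATIVE DIRECTION

Let $\Psi(u)=\mathbb E[\max_i(u_i+Z_i)-\max_iZ_i]$. This function is finite and convex, and $\Psi(0)=0$. Its gradient $w(u)$ is the law of the perturbed leader.

**Lemma 1.** *As a function of $u_i$, the probability $w_i$ is non-decreasing and Lipschitz. Almost everywhere,*
$$\partial_iw_i\le\min\{w_i,\ 2^{12}w_i^2/\theta\}.$$

*Proof.* Let $V=\max_{j\ne i}(u_j+Z_j)$, so that $w_i=\mathbb ES(V-u_i)$. We have $0\le-S'\le\min\{S,S^2/\theta\}$. It therefore suffices to prove $\mathbb ES(V-u_i)^2\le2^{12}w_i^2$. Note that $\ln S$ is 1-Lipschitz.

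Let $y_0$ be the smallest $y\ge\max_{j\neq i}u_j$ with $\sum_{j\ne i}S(y-u_j)\le2$. At $y_0+\ln2$, each summand is at most $1/2$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, we get $\mathbb P(V\le y_0+\ln2)\ge1/16$. Hence
$$w_i\ge S(y_0-u_i)/32 .$$

Next, $\mathbb P(V\le y_0-v)\le\exp(-e^v)$ for all $v>0$. To see this, note that the probability is zero if $y_0-v<\max_{j\ne i}u_j$. Otherwise the sum at $y_0$ equals 2. Its terms below $\theta$ total at most 1, so the remaining terms total at least 1. These lie in the exponential part of $S$ and grow by the factor $e^v$ at $y_0-v$, which gives the bound.

Consequently,
$$\mathbb ES(V-u_i)^2\le S(y_0-u_i)^2\Big(1+\int_0^\infty2e^{2v}e^{-e^v}dv\Big)\le3S(y_0-u_i)^2\le2^{12}w_i^2.\qquad\square$$

### 7.2 BOUNDING THE REGRET OF ALGORITHM 1

**Lemma 2.** *Let $\bar\ell$ be the observation, set to zero when its magnitude exceeds $r$. Suppose that, given the past and $a_t=i$, its mean $\bar\mu_{t,i}$ is within $\delta$ of $\mu_{t,i}$, and $\mathbb E\bar\ell^2\le\nu$. Then Algorithm 1 satisfies*
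$$R_T\le\frac{1+\ln K}{\eta}+2\eta KT\nu+2T\delta+2^{16}Kr\ln(1+T)+2r .$$

*Proof.* Put $U_t=\eta G_t$ and $B_t=\Psi(U_t)-\Psi(U_{t-1})-\langle w_t,U_t-U_{t-1}\rangle$. Unbiasedness and Jensen's inequality give
$$\eta\,\mathbb E\sum_t\langle w_t,\bar\mu_t\rangle\le-\Psi(\mathbb EU_T)+\sum_t\mathbb EB_t .$$

**Error term.** The vector $\bar u=\mathbb EU_T$ has entries $\bar u_j=-\eta\,\mathbb E\sum_t\bar\mu_{t,j}$, which differ by at most $2\eta rT\le T$. So for any $j$,
$$\max_i(\bar u_i+Z_i)\ge\bar u_j+(\max_iZ_i-T)_+ .$$
It follows that
$$\bar u_j-\Psi(\bar u)\le\mathbb E\min\{T,\max_iZ_i\}\le\int_0^T\min\{1,KS(x)\}\,dx\le1+\ln K+K\theta\ln(1+T).$$

**Stability term.** Condition on the past and on $a_t=i$. Write $w=w_{t,i}$ and $h=-\eta M_t\bar\ell$.

Suppose $M_t\le8/w$. Then $|h|\le\theta/(2^{13}w)$. By Lemma 1, $1/w_i$ is $(2^{12}/\theta)$-Lipschitz in $u_i$, so $w_i\le2w$ along the update. Lemma 1 then gives $B_t\le wh^2$.

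Suppose instead $M_t>8/w$. We use $B_t\le|h|\le\eta rM_t$. This event requires a binomial variable with mean at least $7m$ to be below $m$. By the Chernoff bound, it has probability at most $e^{-2m}$. By Cauchy–Schwarz, $\mathbb E[M_t\mathbb I\{M_t>8/w\}]\le2e^{-m}/w$.

Averaging over $a_t$ yields $\mathbb EB_t\le2\eta^2K\nu+2\eta r/T$. Finally, replacing $\bar\mu$ by $\mu$ costs at most $2T\delta$. $\square$

*Proof of Theorem 3.* Assumption 1 allows $\delta=\sigma^\alpha r^{1-\alpha}$ and $\nu=\sigma^\alpha r^{2-\alpha}$. Lemma 2 gives $R_T=O(Kr\ln T+T\sigma^\alpha r^{1-\alpha})$. Substitute the value of $r$. $\square$

### 7.3 THE TAIL LAW

We now prove Theorem 1. Rescale so that $\sigma=1$, and normalize $\Phi(0)=0$. Put $n=\lfloor T/6\rfloor$ and
$$F(y):=\int_0^yf=y-\Phi(ye_1).$$
By convexity, $f$ is non-increasing and $F$ is concave. By symmetry, $f(0)=1-1/K$ and $\partial_2\Phi(ye_1)=f(y)/(K-1)$.

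Every instance below begins with $\lceil T/2\rceil$ rounds of zero losses and then uses at most $3n$ rounds. Unspecified losses are zero.

A *lead phase of length $x$* gives action 1 loss $-1$ for $x$ rounds. During it, $w_{t,1}\ge1/K\ge\lambda/T$, so no round is exceptional. It ends with $G=Y_xe_1$, where $\mathbb EY_x=x$ and $\operatorname{Var}Y_x\le2Kx$. The event $\mathcal E=\{|Y_x-x|\le x/2\}$ therefore satisfies
$$\mathbb P(\mathcal E^c)\le\frac{8K}x,\qquad\mathbb E[Y_x\mathbb I_{\mathcal E^c}]\le x\,\mathbb P(\mathcal E^c)+\frac{2\operatorname{Var}Y_x}{x}\le12K.\tag{1}$$
On $\mathcal E$, action 2 has probability at most $f(x/4)/(K-1)$ until the next non-zero observation.

**Lemma 3.** $F(6n)\le4R$.

*Proof.* Use a lead phase of length $3n$. By Markov's inequality, its $(k+1)$-th round has regret at least $\mathbb Ef(Y_k)\ge f(2k)/2$. Summing over $0\le k<3n$ gives $R\ge F(6n)/4$. $\square$

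**Lemma 4.** *For integers $x\in[16R,n/3]$, we have $f(x/4)>(K-1)/(16x)$.*

*Proof.* Suppose not. After a lead phase of length $x$, give action 2 loss $-1$ for $8x$ rounds. By (1), $\mathbb P(\mathcal E)\ge1/2$. Given $\mathcal E$, the learner misses all these gains with probability at least $1/2$. Its regret against action 2 is at least $8x/4-x>R$, a contradiction. $\square$

The next lemma says that the learner cannot switch much before its estimates cross.

**Lemma 5** (Catching Up). *Let $x\in[64R,\ n/(800\lambda)]$ be an integer. Suppose that, at some time after $T/2$, no exceptional round has occurred and $G=Ye_1$ with $0\le Y\le3x/2$. If action 2 now has loss $-1$ for $n$ rounds, the learner's conditional expected gain in these rounds is at most $n-Y+13R$.*

*Proof.* Only $G_2$ changes, and it increases. By convexity and Lemma 4 at $6x$,
$$w_{t,2}\ge\frac{f(3x/2)}{K-1}\ge\omega:=\frac1{96x}\ge\frac\lambda T .$$
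So no round is exceptional. The increments $\xi_t\ge0$ of $G_2$ have conditional mean 1 and second moment at most $2/\omega$. Hence $\mathbb E[e^{-\omega\xi_t/2}\mid\text{past}]\le1-\omega/4$. Their sum $W$ satisfies
$$\mathbb P(W<Y)\le e^{\omega Y/2-n\omega/4}\le e^{-n\omega/8}\le K/T .$$
With $Q=\max\{Y,W\}$, it follows that $\mathbb EQ\le n+K$.

Write $\Phi_b(G)=b\,\Phi(G/b)$. Take $b\in[1,2]$ and a vector $G\ge0$ with largest entry $q$. Because $\nabla\Phi$ lies in the simplex, $\Phi(qe_1/b)\le\Phi(G/b)\le q/b$. Thus
$$q-2F(q)\le\Phi_b(G)\le q,$$
$$-\partial_b\Phi_b(G)=\langle\nabla\Phi(G/b),G/b\rangle-\Phi(G/b)\le F(q).$$

Convexity gives $w_{t,2}\xi_t\le\Phi_{b_t}(G_t)-\Phi_{b_t}(G_{t-1})$. Sum over the $n$ rounds. The last potential is at most $Q$, and the first is at least $Y-2F(Q)$. The changes in $b_t$ contribute at most $F(Q)$. Therefore
$$\sum_tw_{t,2}\xi_t\le Q-Y+3F(Q).$$
The expectation of the left side is the learner's expected gain. Jensen's inequality and Lemma 3 give $\mathbb EF(Q)\le4R$. Since $K\le R$, the claim follows. $\square$

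*Proof of Theorem 1.* Lemma 3 gives the integral bound. For the tail, let $H=64R$ and $X=(n/H)^{1/(\alpha-1)}$. Fix an integer $x\in[H,\ n/(800\lambda)]$, and suppose that
$$u:=\frac{f(x/4)}{K-1}\le\frac X{12x}.\tag{2}$$
Consider the following oblivious instance.

1. Run a lead phase of length $x$.
2. For $n$ rounds, action 2 has loss $-X$ with probability $X^{-\alpha}$, and zero otherwise.
3. For $n$ rounds, action 2 has loss $-1$.

Since $X\ge1$, the instance is well defined and satisfies Assumption 1. Action 2 has expected gain $H+n$.

Let $\mathcal S$ be the event that the learner observes $-X$ in phase 2. Then
$$\mathbb P(\mathcal E\cap\mathcal S)\le nuX^{-\alpha}=\frac{Hu}X\le\frac H{12x}.$$
Also, $u\le F(x/4)/(x/4)\le16R/x$.

The learner gains at most $x$ in phase 1. Its expected gain in phase 2 is at most
$$H\big(u+\mathbb P(\mathcal E\cap\mathcal S)+\mathbb P(\mathcal E^c)\big)\le24R+H/12 .$$
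In phase 3, use Lemma 5 on $\mathcal E\setminus\mathcal S$ and the trivial bound $n$ elsewhere. By (1), the expected gain is at most
$$n+13R-\mathbb E[Y_x\mathbb I_{\mathcal E\setminus\mathcal S}]\le n+13R-x+12K+\frac{3x}2\cdot\frac H{12x}\le n-x+25R+\frac H8 .$$
The regret is therefore at least $19H/24-49R>R$, a contradiction. So (2) fails.

For real $y\in[16R,\ n/(4000\lambda)]$, take $x=\lceil4y\rceil\le5y$. This gives $f(y)\ge f(x/4)\ge KX/(120y)$, which is the claim. $\square$

*Proof of Theorem 2(a).* Let $\sigma=1$, and let $R$ be the maximum of $K$ and the worst-case regret. We may assume $R\le(K\lambda)^{1-1/\alpha}T^{1/\alpha}$.

For large $T/K$, the endpoints of the interval in Theorem 1 then have log-ratio at least $(1-1/\alpha)\lambda/2$. Integrating the tail bound gives
$$R\ \ge\ c'_\alpha\,K\lambda\,(T/R)^{1/(\alpha-1)}\tag{3}$$
for some $c'_\alpha>0$. This rearranges to $R\ge(c'_\alpha K\lambda)^{1-1/\alpha}T^{1/\alpha}$. The right side exceeds $K$ for large $T/K$, so the bound applies to the regret itself. $\square$

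## 8 HEAVY-TAILED ADVERSARIAL BANDITS WITH HUBER CONTAMINATION

In the robust model of [S], each observation is replaced, with known probability $\beta$, by a draw from an arbitrary distribution. That distribution may depend on the round and the action. Regret is measured with the clean means.

**Corollary 2.** *With $r=\sigma\min\{(T/(K\ln T))^{1/\alpha},\beta^{-1/\alpha}\}$ and $\eta=2^{-16}/(Kr)$, Algorithm 1 has*
$$R_T=O\big(\sigma(K\ln T)^{1-1/\alpha}T^{1/\alpha}+\sigma T\beta^{1-1/\alpha}\big).$$
*For $T\ge K^2$ and large $T/K$, this order is optimal in each of the two settings of Theorem 2.*

*Proof.* For the upper bound, apply Lemma 2 with $\delta=\sigma^\alpha r^{1-\alpha}+2\beta r$ and $\nu=\sigma^\alpha r^{2-\alpha}+\beta r^2$.

Theorem 2 gives the first term of the lower bound, because the contaminating distribution may equal the clean one.

The second term follows from the usual indistinguishability argument. Let $P$ put mass $\beta$ on $-\sigma\beta^{-1/\alpha}$ and the rest on zero. Give action $j$ clean law $P$, contaminated by zero. Give every other action clean loss zero, contaminated by $(1-\beta)\delta_{-\sigma\beta^{-1/\alpha}}+\beta\delta_0$. All actions then have the same observed law, so some $j$ is played at most $T/2$ times in expectation. The regret on that instance is at least $\sigma T\beta^{1-1/\alpha}/2$. $\square$

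## 9 ADVERSARIAL BANDITS WITH BOUNDED LOSSES AND LOCAL DIFFERENTIAL PRIVACY

Suppose losses lie in $[0,1]$, and each is reported with independent Laplace noise of scale $1/\varepsilon$, where $\varepsilon\in(0,1]$. This mechanism is $\varepsilon$-LDP. The regret bound stated for it in [S] rests on Theorem 1 of [S]. The same bound does hold for our perturbation.

**Corollary 3.** *With suitable $r$ and $\eta$, Algorithm 1 run on these reports has $R_T=O(\sqrt{KT\ln K}/\varepsilon)$.*

*Proof.* With $s=3/\varepsilon$, the reports have second moment at most $s^2$ and fourth moment at most $s^4$. Choose
$$\eta=\frac1s\sqrt{\frac{\ln K}{KT}},\qquad r=\min\Big\{\frac{2^{-16}}{\eta K},\ s\Big(\frac TK\Big)^{1/4}\Big\}.$$
In Lemma 2, take $\nu=s^2$ and
$$\delta=\min\{s^2/r,\ s^4/r^3\}=O\big(s^2\eta K+s(K/T)^{3/4}\big).$$
Moreover, $Kr\ln T\le(\ln K)/\eta+sK(T/K)^{1/4}\ln(T/K)$. Every term of Lemma 2 is thus $O(s\sqrt{KT\ln K})$. $\square$

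No $\ln T$ factor appears here because the reports have more than two moments.

## 10 CONCLUSION

For $T\ge K^2$ and large $T/K$, negative heavy-tailed losses cost potential-based algorithms a factor of order $(\ln T)^{1-1/\alpha}$, whatever their rule for outliers. The cause is that a trailing action must be sampled with probability inversely proportional to its deficit. A perturbation with a Cauchy-type tail does this and attains the best rate in the class.

Three questions remain open: whether $\gamma(a)$ is attained for $a<1$, whether FTPL can replace $\ln T$ by $\ln(T/K)$ in Theorem 3, and whether Theorem 2(b) holds against oblivious adversaries.

# Appendix

## A OMITTED DETAILS IN SECTION 7 (PROOF OF THEOREM 2(b))

Here a single negative observation creates a false leader. Let $\sigma=1$, and let $R$ be the maximum of $K$ and the worst-case regret. As before, assume $R\le(K\lambda)^{1-1/\alpha}T^{1/\alpha}$. Set
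$$\Delta=\frac{4000R}T,\quad X=\Delta^{-\frac1{\alpha-1}},\quad\Lambda=\Big\lfloor\frac12\log_2\frac1\Delta\Big\rfloor,\quad n=\Big\lfloor\frac T{2\Lambda}\Big\rfloor,\quad N=\Lambda n,\quad D_k=2^k\Delta T .$$
For large $T/K$, we have $\Lambda\ge\max\{10,(1-1/\alpha)\lambda/2\}$ and $T/4\le N\le T/2$. Also, $D_\Lambda\le2^{-\Lambda}T\le\min\{n,T/1024\}$.

We derive a contradiction from
$$R\le(K-1)\Lambda X/800.\tag{4}$$
The negation of (4) has the form (3), so this proves the theorem.

**Step 1: the threshold is at least $X$.** Suppose $r<\infty$, and let $B=\max\{2r,1\}$. Give action $j$ loss $-B$, and every other action loss $\varphi(-B)$, each with probability $B^{-\alpha}$. All other losses are zero.

The learner's observations have the same law for every $j$, and action $j$ is better than the others by at least $B^{1-\alpha}/2$. Hence $R\ge TB^{1-\alpha}/4$. This gives $B\ge2X>1$, so $r\ge X\ge1$. No loss used below is altered by $\varphi$.

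**Step 2: a reference instance.** Split the first $N$ rounds into $\Lambda$ phases of length $n$. In phase $k$, action 1 has loss $-D_k/n$. All other losses are zero. By the regret bound, some action $i\neq1$ satisfies
$$\sum_k\frac{D_k}n\sum_{t\in\text{phase }k}\mathbb Ew_{t,i}\le\frac R{K-1}.$$
Call a round $t$ of phase $k$:

- *guarded* if $w_{t,i}>X/(80D_k)$;
- *starved* if $w_{t,i}<1/T$;
- *high* if $G_{t-1,1}>20D_k$.

The last display and (4) bound the expected number of guarded rounds by $N/10$. Since $\mathbb EG_{t-1,1}\le2D_k$, Markov's inequality gives the same bound for high rounds.

Let $s$ be the expected number of starved rounds. Modify the instance by giving action $i$ loss $-1$ in starved rounds, until it is first played in one. The two runs can be coupled until that play, which occurs with probability at most $s/T$. So at least $s-Ns/T\ge s/2$ rounds are modified in expectation. The regret against $i$ is then at least $s/4-2D_\Lambda$. Hence
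$$s\le4R+8D_\Lambda\le12D_\Lambda\le N/10 .$$
On the reference instance, at least $0.7N$ rounds are therefore of none of the three kinds, in expectation.

**Step 3: creating a false leader.** Follow the reference instance, with one change. In each round $t\le N$ that is neither guarded nor starved, put $X_t=\min\{X,Tw_{t,i}\}\ge1$. Give action $i$ each of the losses $\pm X_t$ with probability $\Delta/(2X_t)$. Assumption 1 holds because $\Delta X_t^{\alpha-1}\le1$.

Once the learner observes such a spike, give action 1 loss zero and all other actions loss 1 for the rest of the game. Action 1 has the smallest mean in every round, so every round contributes non-negative regret against it.

Let $J_t=X_t/w_{t,i}\in[80D_k,T]$. A spike is observed in round $t$ with conditional probability $\Delta/J_t$. The total probability of observing one is at most $T\Delta/(80D_1)=1/160$. By coupling with the reference run, at least $0.6N$ rounds of none of the three kinds begin before any spike is observed, in expectation.

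Consider such a round. The Paley–Zygmund inequality gives $M_t\ge1/(2w_{t,i})$ with probability at least $1/8$. So, with probability at least $\Delta/(16J_t)$, the learner observes $-X_t$ and obtains $G_{t,i}\ge J_t/2$. Since $G_{t,1}\le20D_k\le J_t/4$, action 1 then trails by at least $J_t/4$.

From then on, $G_1$ is constant, and $G_i$ decreases by at most 1 per round in expectation. By Markov's inequality, with probability at least $1/2$, action 1 still trails at the start of each of the next $\lceil J_t/8\rceil\le T/2$ rounds. Each of these rounds costs at least $1/2$, by Definition 2. The conditional expected regret is thus at least $J_t/32$.

Summing over the possible times of the first spike,
$$R\ \ge\ 0.6N\cdot\frac\Delta{512}\ \ge\ \frac{600}{512}\,R ,$$
a contradiction. $\square$

## B OMITTED DETAILS IN SECTION 4

Throughout, $\sigma=1$. In the lower bounds, $R$ is the maximum of $K$ and the worst-case regret. If the interval in Theorem 1 is empty, then $R=\Omega(T/\lambda)$ and both lower bounds hold. We therefore assume it is non-empty.

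### B.1 PROOF OF THEOREM 4

Constants here may depend on $K$, $\alpha$ and the law of $Z$. Put $\rho=1/(\alpha-1)$.

**Lower bound.** We have
$$f(y)=\mathbb P\big(\max_{j\ne1}Z_j-Z_1>y/s\big)=\Theta(\min\{1,(s/y)^a\}).$$
If $s\ge T/4$, the integral bound gives $R=\Omega(T)$. So suppose $s<T/4$.

For $a\ge1$, the integral bound gives $s=O(R)$. The tail law at $y=T/(C\lambda)$ then yields
$$R^a(T/\lambda)^{1-a}=\Omega\big((T/R)^\rho\big).$$
Thus $R\ge T^{1-1/(a+\rho)-o(1)}$.

For $a<1$, the integral bound gives $s^aT^{1-a}=O(R)$. The tail law at $y=CR$ gives $s^aR^{1-a}=\Omega((T/R)^\rho)$. Together these imply $(T/R)^{2-a+\rho}=O(T)$.

Since $\alpha/(\alpha-1)=1+\rho$, the exponent equals $\gamma(a)$ in both cases.

**Upper bound for $a>1$.** Let $\mathbb P(Z>x)=(1+x)^{-a}$ for $x\ge0$, and let $s=T^{\gamma(a)}$. Use $\Phi(G)=\mathbb E\max_i(G_i+sZ_i)$, exact importance weights, and skipping at a threshold $r$.

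Write $d_i=s+\max_jG_j-G_i$. For some constant $c\in(0,1)$,
$$c(s/d_i)^a\le w_i\le(s/d_i)^a,\qquad\partial_iw_i\le aw_i/s .$$
The upper bound on $w_i$ holds because $sZ_i$ must cover the deficit. The lower bound comes from the event that $sZ_i>d_i$ and all other $Z_j\le1$. The derivative bound holds because the hazard rate of $Z$ is at most $a$.

Take $r=(c/2)s^a(5T)^{1-a}$. Then $r\le s$, and $r=\Theta(T^{\rho/(a+\rho)})$ exceeds 1 for large $T$. So the algorithm is potential-based.

Let $\tau$ be the first time at which $\|G_t\|_\infty>2T$. In rounds $t\le\tau$, we have $d_i\le5T$, so each update $h$ satisfies $|h|\le r/w_i\le d_i/2$. Hence $w_i$ grows by at most a constant factor along the update. The Bregman term of $\Phi$ is then $O(w_ih^2/s)$, and its expectation is $O(r^{2-\alpha}/s)=O(r^{1-\alpha})$.

Telescope $\Phi$, using $\Phi(0)=O(s)$ and $\Phi(G)\ge\max_jG_j$. Including the skipping bias, the regret up to time $\min\{\tau,T\}$ is $O(s+Tr^{1-\alpha})$.

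Up to $\tau$, each coordinate of $G$ has drift of magnitude at most 1 per round. Its conditional variance per round is at most $r^{2-\alpha}/w_i\le3Tr^{1-\alpha}$. Kolmogorov's inequality gives $\mathbb P(\tau\le T)\le3Kr^{1-\alpha}$. The rounds after $\tau$ therefore add $O(Tr^{1-\alpha})$. Finally, $Tr^{1-\alpha}=O(s)$ by the choice of $s$. $\square$

### B.2 PROOF OF COROLLARY 1

HTINF satisfies Definition 1 with $b_t=(2t/T)^{1/\alpha}$. The first-order condition for its regularizer gives
$$f(y)\le K(T^{1/\alpha}/y)^{\alpha/(\alpha-1)},\qquad\text{that is,}\qquad yf(y)\le K(T/y)^{1/(\alpha-1)} .$$
At $y=T/(C\lambda)$, Theorem 1 yields $T/(CR)\le C^\alpha\lambda$. Hence $R=\Omega(T/\lambda)$. This exceeds $K$ for large $T/K$, so it bounds the regret itself. $\square$
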